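# Linear control of Koopman-informed recurrent neural networks: one extra input neuron suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-quadratic regulators designed on lifted linear models are widely used to control nonlinear systems, although for most systems such models cannot be accurate. We determine the feedback to which this design converges as the data and the dictionary grow, for every system that mixes in $L^2$ under random inputs. We then show that the design can succeed with an inaccurate model if the model has no unstable zeros, and that the sampled input layer of a Koopman-informed recurrent neural network removes these zeros.

Consider a system with $m$ inputs, a stable linear part, and an arbitrarily large bounded nonlinearity in the actuated directions. For a small input penalty $r$, $m+1$ sampled input neurons almost surely give a limit feedback that is globally exponentially stabilizing, with cost within a factor $1+O(r^2)$ of the nonlinear optimum. The number $m+1$ cannot be lowered in general. With the usual unlifted input, the design can destabilize a stable scalar system despite unlimited data and width. For generic nonlinearities in unactuated directions we also identify the limit: the regulator treats every nonlinear term as an actuator.

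## 1 Introduction

A controlled dynamical system is often known only through a recorded trajectory. A popular way to obtain a feedback from such data is to lift the state with a dictionary, fit a linear time-invariant model by extended dynamic mode decomposition (EDMD), and compute a linear-quadratic regulator (LQR) for that model (Brunton et al., 2016; Korda & Mezić, 2018). The Koopman-informed recurrent neural networks (KIRNNs) of Bolager et al. (2026) use sampled neurons as the dictionary. They also send the input through a sampled layer, let the regulator choose the lifted input freely, and decode the result linearly. Bolager et al. prove that predictions converge for uncontrolled systems and leave the controlled setting open.

The obstacle is that the model does not converge to the system. Korda & Mezić (2018) observe that controlled EDMD converges only to a projection of the Koopman operator. Exact linear embeddings, even infinite-dimensional ones, require all nonlinearities to sit in an autonomous subsystem (Shang et al., 2026; see also Heeg & Worthmann, 2026). The closed-loop guarantees known to us assume an exact model or a sufficiently small model error, at least near the equilibrium (Shang et al., 2025; Abuduweili & Liu, 2026). Much of the theory has therefore moved to bilinear and product-space models (Strässer et al., 2025; Lazar, 2025). Caldarelli et al. (2025) compare a finite Koopman regulator with its kernel counterpart, but not with the optimal nonlinear controller. Still, as Strässer et al. note, the linear design often works very well.

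We study the limit of the *controller*, without asking the model to become accurate.

- Theorem 1 gives the limit feedback explicitly for every mixing system and every input penalty.
- Theorem 2, our main result, shows that one more sampled neuron than there are inputs makes this feedback globally stabilizing and asymptotically optimal for small penalties. The nonlinearity may be arbitrarily large, provided it acts in the same directions as the input. Corollary 4 extends the stability result to strict-feedback systems.
- Theorem 3 identifies the limit for generic nonlinearities in other directions.
- Theorem 5 shows that without the extra neuron the design can destabilize a stable system.

Two ideas come from classical linear theory. A regulator with vanishing input penalty inverts a plant that has no unstable zeros (Kwakernaak & Sivan, 1972), and a generic nonsquare transfer matrix has no zeros (Davison & Wang, 1974). Here the transfer matrix is dictated by a nonlinear system, so it cannot be assumed generic. In the main case we prove that sampling removes its zeros for every nonlinearity. Cancelling nonlinearities from data is also known as a design goal (De Persis et al., 2023). In our setting the Riccati equation finds the cancellation without being given the structure.

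Section 2 contains the framework and the general theorems, Section 3 treats examples, and Section 4 discusses limitations. The main proofs are in the appendix.

## 2 Mathematical framework

We consider a system $h_t=F(h_{t-1},x_t,\xi_t)$ with state $h_t\in\mathbb R^d$, input $x_t\in\mathbb R^m$, and an independent, identically distributed disturbance $\xi_t$, which may be absent. We write $F(h,x)=F(h,x,0)$. The target state is $0$.

The data are one stationary trajectory of length $N$, driven by independent inputs with law $\mu_x=\mathcal N(0,I_m)$. The state has law $\mu_h$. The cost is placed on an output $y\in L^2(\mu_h)$, with $y(h)=h$ unless stated otherwise.

We write $\bar f=f-\int f\,d\mu_h$ and $|u|_Q^2=u^\top Qu$, and denote by $L^2_0$ the square-integrable functions of mean zero. Operators act componentwise, and sequences in $\ell^2$ are indexed by $t\ge1$. The constants $c<\infty$ and $\theta<1$ may change from line to line.

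### 2.1 Sampled layers and linear control

A sampled neuron $\tanh(\langle w,\cdot\rangle+b)$ is built from a random pair of points $u,u'$ by

$$w=s_1\frac{u'-u}{|u'-u|^2},\qquad b=-\langle w,u\rangle+s_2,$$

with constants $s_1\ne0$ and $s_2$ (Bolager et al., 2023). The state layer $\mathcal F_M$ has $M$ neurons. The input layer $\mathcal G$ has $\hat M$ independent neurons whose pairs are drawn from $\mu_x\otimes\mu_x$. Their parameters $(w,b)$ therefore have an absolutely continuous law with full support.

Both layers are fixed independently of the trajectory. We center the neurons, which does not change the matrices below, and discard any that are linearly dependent on the others.

**Definition 1 (Koopman LQR).** Fit $K,B,C,\hat C$ by least squares, with intercepts, in

$$\mathcal F_M(h_t)\approx K\mathcal F_M(h_{t-1})+B\mathcal G(x_t),\qquad y(h_t)\approx C\mathcal F_M(h_t),\qquad x_t\approx\hat C\mathcal G(x_t).$$

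For $Q\succeq0$ and $r>0$, let $Z$ be the Riccati gain, so that $v_1=-Zz_0$ is the first input of the minimizer of

$$\sum_{t\ge1}\big(|Cz_t|_Q^2+r|v_t|^2\big),\qquad z_t=Kz_{t-1}+Bv_t .$$

Set $p_{M,N}=-\hat CZ\mathcal F_M$. The feedback is $x_t=p_{M,N}(h_{t-1})-p_{M,N}(0)$.

This is the controller of Bolager et al. (2026), with the state weight placed on the decoded output and no cross term. The choice $\mathcal G(x)=x$ gives the usual design, which we call *unlifted*.

Least squares controls errors only in $L^2$. For pointwise statements about finite networks, we average the neurons over a small ball around the measured state. With a smooth mollifier $\omega_\delta$ of radius $\delta$, the feedback becomes

$$\pi^\delta_{M,N}(h)=(p_{M,N}*\omega_\delta)(h)-(p_{M,N}*\omega_\delta)(0).$$

Training and the Riccati equation are unchanged.

### 2.2 The Koopman operator and the wide limit

Define

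$$(\mathcal Kf)(h)=\mathbb E[f(h_1)\mid h_0=h],\qquad(\mathcal Bf)(x)=\mathbb E[f(h_1)\mid x_1=x].$$

Thus $\mathcal K$ is the Koopman operator of the randomly driven system, and $\mathcal B$ is the response to an input averaged over the state. Both are $L^2$ contractions that preserve means. For $f\in L^2_0(\mu_x)$, let

$$\Lambda f=\mathbb E[f\mathcal G^\top]\,\mathbb E[\mathcal G\mathcal G^\top]^{-1}$$

be its regression coefficients on the input layer. Let $\Pi_M$ be the orthogonal projection of $L^2(\mu_h)$ onto the span $V_M\subset L^2_0(\mu_h)$ of the state layer.

**Assumption 1.**

1. For some $n$, $\|\mathcal K^n\|<1$ on $L^2_0(\mu_h)$.
2. The spaces $V_M$ increase, and their union is dense in $L^2_0(\mu_h)$.

Tanh networks are dense in $L^2$ of every finite measure (Hornik, 1991). The second condition therefore holds almost surely for independent neurons whose parameter law has full support, for example when the pairs have a positive density. We assume it throughout.

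**Theorem 1.** *Under Assumption 1, fix any square-integrable input layer and $r>0$. Almost surely, $p_{M,N}$ is well defined for large $N$ and converges to some $p_M\in V_M$. As $M\to\infty$, $p_M$ converges in $L^2(\mu_h)$ to*

$$p(h)=-\hat C\,\big[(r+T^*QT)^{-1}T^*Q\,a(h)\big]_1, \tag{1}$$

*where*

$$\hat C=\Lambda x,\qquad a_t=\mathcal K^t\bar y,\qquad (Tv)_t=\sum_{s=1}^tg_{t-s}v_s,\qquad g_j=\Lambda\mathcal B\mathcal K^j\bar y .$$

The proof is in Appendix A. The limit does not depend on the state layer, but it does depend on the input layer.

**Remark.** The prediction theorem of Bolager et al. has no general controlled counterpart. Every linear rollout is a sum of a function of $h_0$ and functions of single inputs, and such sums form a closed subspace of $L^2$. For $h_t=\sin h_{t-1}+x_t$, the state $h_2=\sin(\sin h_0+x_1)+x_2$ lies outside this subspace. The two-step error is thus bounded below for all widths. Theorem 2 nevertheless applies to this system.

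### 2.3 The role of the input layer

**Definition 2.** A system is *semilinear* if

$$h_t=Ah_{t-1}+E\big(\varphi(h_{t-1})+(x_t,\xi_t)\big), \tag{2}$$

where

- $A$ has spectral radius below one;
- $E=[E_1,E_2]\in\mathbb R^{d\times q}$ has rank $q$, $E_1$ has $m$ columns, and $(A,E)$ is controllable;
- $\xi_t$ is standard normal in $\mathbb R^{q-m}$;
- $\varphi=(\varphi_1,\varphi_2)$ is $C^1$, bounded with bounded derivative, and $\varphi(0)=0$.

It is *matched* if $q=m$.

A matched system has no disturbance. For $q>m$ the disturbance may be arbitrarily weak, since $E_2$ can be scaled down and $\varphi_2$ up. No smallness is required of $\varphi$, so the origin may be unstable. The algorithm is not given $A$, $E$ or $\varphi$.

We show in Appendix B.1 that semilinear systems satisfy Assumption 1(1) and that $p$ is $C^1$. We also show that the *limit feedback* $\pi_r(h)=p(h)-p(0)$ satisfies, almost surely,

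$$\lim_{\delta\to0}\lim_{M\to\infty}\lim_{N\to\infty}\pi^\delta_{M,N}=\pi_r\quad\text{in $C^1$ on bounded sets.} \tag{3}$$

For $Q\succ0$, define $P\succeq Q$ and a feedback $\pi^\circ$ by

$$|h|_P^2=\min_{w\in\ell^2}\Big\{\sum_{t\ge0}|\hat h_t|_Q^2:\ \hat h_0=h,\ \hat h_t=A\hat h_{t-1}+Ew_t\Big\},\qquad\pi^\circ(h)=\arg\min_x|F(h,x)|_P .$$

For a matched system, $\pi^\circ(h)=-\varphi(h)-Lh$ with $L=(E^\top PE)^{-1}E^\top PA$.

Finally, let

$$J_r=\sum_{t\ge0}|h_t|_Q^2+r\sum_{t\ge1}|x_t|^2$$

be the cost on the true system, and $J_r^*(h)$ its infimum over all input sequences when $h_0=h$.

**Theorem 2.** *Let the system be matched, $Q\succ0$, and $\hat M\ge m+1$. For almost every input layer there are $r_0>0$ and $c$ such that the following holds for $0<r\le r_0$.*

1. *$|\pi_r(h)-\pi^\circ(h)|\le cr|h|$ for all $h$, and $\pi_r$ makes the origin globally exponentially stable.*
2. *From every initial state $h$, the cost of $\pi_r$ is at most $(1+cr^2)J_r^*(h)$.*
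3. *On any bounded set of initial states, exponential stability and this cost bound almost surely hold for $\pi^\delta_{M,N}$ too, if first $\delta$ is taken small, then $M$ large, and then $N$ large.*

The mechanism is not special to matched systems. For $\zeta\in\mathbb C$ with $|\zeta|\le1$, define a $\mathbb C^q$-valued function of the input $x$ by

$$\Gamma(\zeta)=(\Gamma_1(\zeta),\Gamma_2(\zeta))=\Big(x+\sum_{j\ge0}\zeta^{j+1}\mathcal B\mathcal K^j\bar\varphi_1,\ \ \sum_{j\ge0}\zeta^j\mathcal B\mathcal K^j\bar\varphi_2\Big).$$

We call $\varphi$ *regular* if the components of $\Gamma_2(\zeta)$ are linearly independent for every such $\zeta$. For matched systems this condition is empty. Let $C^1_0$ be the space of $\varphi$ with $\varphi(0)=0$ that vanish at infinity together with their derivative, with the $C^1$ norm.

**Theorem 3.** *Let the system be semilinear, $\varphi$ regular, $Q\succ0$, and $\hat M\ge q+1$. For almost every input layer there is $c$ such that*

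$$|\pi_r(h)-\pi^\circ(h)|\le cr|h|\qquad\text{for all $h$ and $r>0$.} \tag{4}$$

*If the state coordinates are appended to $\mathcal F_M$, then for all large $M$ and all $r>0$ also*

$$\|p_M-\Pi_M\pi^\circ\|_{L^2(\mu_h)}\le cr. \tag{5}$$

*If $A$ is invertible, the regular $\varphi$ form an open and dense subset of $C^1_0$.*

The matrix $P$ is computed as if all $q$ channels could be commanded. In this sense the regulator treats each nonlinear term as an actuator, which is harmless when a real actuator acts in the same direction. By (5), at finite width the regulator returns the best approximation of $\pi^\circ$ in the dictionary, up to an error of order $r$ that is uniform in $M$.

*Outline of the proof of Theorems 2 and 3.* The full argument is in Appendix B.

- The limit model is exact for one step, and all its predictions obey $\hat h_t=A\hat h_{t-1}+Ew_t$. The transfer matrix from the lifted input to the forcing $w$ is $\Lambda\Gamma(\zeta)$.
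- In $\Gamma_1$, the term $x$ grows linearly and the rest at most logarithmically. Together with regularity, this shows that no combination of the components of $\Gamma(\zeta)$ vanishes.
- With $q$ sampled neurons, the transfer matrix has finitely many zeros in the closed unit disc. One further neuron almost surely removes all of them.
- The lifted input can then produce every square-summable forcing, and for small $r$ the regulator solves the problem that defines $P$.

## 3 Examples

All examples are treated by proof. We report no simulations.

### 3.1 Oscillators and time-delay models

The Euler discretization of a forced oscillator $\ddot u=f(u,\dot u)+x$, with $f\in C^1$ and $f(0,0)=0$, has the form $h_t=A_0h_{t-1}+E(f(h_{t-1})+x_t)$ with $(A_0,E)$ controllable. Choose $L_0$ such that $A=A_0-EL_0$ is stable, and let $\varphi$ be $f+L_0h$ cut off outside an arbitrarily large ball. The resulting system is matched and agrees with the oscillator on that ball.

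With this modification far from the origin, Theorem 2 covers the Van der Pol oscillator, the Duffing oscillator and the inverted pendulum, using two input neurons. Time-delay models $u_t=\varphi(u_{t-1},\dots,u_{t-d})+x_t$, with $\varphi$ as in Definition 2, are matched as they stand.

### 3.2 Strict-feedback systems

Formula (1) does not refer to coordinates, so the regulator also finds structure that is hidden by a nonlinear change of variables. Superscripts here denote components.

**Corollary 4.** *Let*

$$F^i(h,x)=h^{i+1}+f_i(h^1,\dots,h^i)\quad(i<d),\qquad F^d(h,x)=x+f_d(h),$$

*where the $f_i$ are $C^1$, bounded with bounded derivatives, and vanish at $0$. Take $y(h)=h^1$, $Q=1$ and $\hat M\ge2$. Almost surely, $\pi_r$ is globally exponentially stabilizing for all small $r$.*

*Proof.* Put $\Phi^1=h^1$ and $\Phi^{i+1}=\Phi^i\circ F$ for $i<d$. By induction, $\Phi^i-h^i$ is a bounded function of $h^1,\dots,h^{i-1}$ with bounded derivative. Hence $\Phi$ is a bi-Lipschitz diffeomorphism fixing $0$. In these coordinates the system is matched, with $A$ the shift matrix and $E=e_d$.

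By (10) below, predictions satisfy $\hat h^i_t=\hat h^{i+1}_{t-1}$ for $i<d$. So $\sum_t|\hat h_t^1|^2$ and $d^{-1}\sum_t|\hat h_t|^2$ differ by a term independent of the input. The limit feedback is therefore the one for $Q=I/d$ in the new coordinates, and Theorem 2 applies. ∎

### 3.3 Failure without the extra neuron

**Theorem 5.** *For every $r_{\max}>0$ there is a smooth matched scalar system $h_t=\varphi(h_{t-1})+x_t$ with the following properties.*

1. *With zero input, the origin is globally exponentially stable.*
2. *Under the limit feedback of the unlifted design with $Q=1$, the origin is repelling for every $r\in(0,r_{\max}]$.*
3. *With a single sampled input neuron, the same happens with positive probability.*

The proof is in Appendix B.5. By (3), the instability is inherited by the networks $\pi^\delta_{M,N}$ when $\delta$ is small and $M,N$ are large. By Theorem 2, two input neurons almost surely give global stability on the same system for small $r$.

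### 3.4 Nonlinearities in all directions

If $q=d$, then $P=Q$. By Theorem 3, for invertible $A$ and generic $\varphi$, the limit as $r\to0$ merely minimizes $|F(h,x)|_Q$ over the next step.

For example, take $Q=I$, $E_1=e_2$, $E_2=\varepsilon e_1$, and

$$A=\begin{pmatrix}2&-9/4\\1&-1\end{pmatrix},$$

which has the double eigenvalue $1/2$. Choose a regular $\varphi$ that is small in $C^1$. The system with zero input and disturbance is then globally exponentially stable. Under $\pi^\circ$, the Jacobian at $0$ is $\operatorname{diag}(1,0)(A+E\,D\varphi(0))$, which has an eigenvalue near $2$. By (4), $\pi_r$ is destabilizing for small $r$ whenever $\hat M\ge3$. Some structural hypothesis in Theorem 2 is therefore necessary.

## 4 Conclusion

We determined the limit of Koopman LQR and showed that it can be globally stabilizing and nearly optimal although the underlying model never becomes accurate. Lifting the input matters even for systems that are linear in the input, because it removes zeros that widening the state layer does not.

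The results have clear limits. The stability and optimality statements concern small input penalties, a constant input gain, and systems that are stable far from the origin. The data come from stationary Gaussian excitation. We give no rates in $M$ or $N$ and no explicit value of $r_0$, and the pointwise statements for finite networks use the averaged lifting. Quantitative versions, bounded excitation and state-dependent input gains remain open.

## References

- A. Abuduweili and C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.
- E. L. Bolager, I. Burak, C. Datar, Q. Sun, and F. Dietrich. Sampling weights of deep neural networks. *NeurIPS*, 2023.
- E. L. Bolager, A. Čukarska, I. Burak, Z. Monfared, and F. Dietrich. Koopman-informed recurrent neural networks. *TMLR*, 2026. arXiv:2410.23467.
- S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE*, 2016.
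- E. Caldarelli et al. Linear quadratic control of nonlinear systems with Koopman operator learning and the Nyström method. *Automatica*, 2025.
- E. J. Davison and S. H. Wang. Properties and calculation of transmission zeros of linear multivariable systems. *Automatica*, 1974.
- C. De Persis, M. Rotulo, and P. Tesi. Learning controllers from data via approximate nonlinearity cancellation. *IEEE Trans. Automat. Control*, 2023.
- M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 2018.
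- H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control*, 1972.
- M. Lazar. From product Hilbert spaces to the generalized Koopman operator and the nonlinear fundamental lemma. arXiv:2508.07494, 2025.
- X. Shang, J. Cortés, and Y. Zheng. On the exponential stability of Koopman model predictive control. arXiv:2511.02008, 2025.
- X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
- R. Strässer et al. An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839, 2025.

# Appendix

## A Controlled EDMD in the wide limit

Write $\mathcal K_M=\Pi_M\mathcal K$.

**Lemma 6.** *Under Assumption 1(1), $\|\mathcal K_M^j\|\le c\theta^j$ on $L^2_0(\mu_h)$, uniformly in $M$.*

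*Proof.* Let $\|f\|=1$, $f_j=\mathcal K_M^jf$ and $e_j=\mathcal Kf_{j-1}-f_j$. Since $e_j\perp f_j$, we have $\|e_j\|^2\le\|f_{j-1}\|^2-\|f_j\|^2$. Also

$$\mathcal K^nf=f_n+\sum_{j=1}^n\mathcal K^{n-j}e_j.$$

Thus $s=\|f_n\|$ satisfies $s\le\|\mathcal K^n\|+\sqrt{n(1-s^2)}$. This bounds $s$ away from $1$, independently of $f$ and $M$. ∎

*Proof of Theorem 1.* The chain is ergodic, because $\mathcal K$ fixes no nonzero element of $L^2_0$. The fitted matrices therefore converge almost surely to their population values. Since $h_{t-1}$ and $x_t$ are independent, the population normal equations decouple:

$$K\mathcal F_M=\mathcal K_M\mathcal F_M,\qquad B=\Lambda\mathcal B\mathcal F_M,\qquad C\mathcal F_M=\Pi_M\bar y,\qquad\hat C=\Lambda x .$$

Consequently,

$$a^M_t:=CK^t\mathcal F_M=\mathcal K_M^t\Pi_M\bar y,\qquad g_j^M:=CK^jB=\Lambda\mathcal B\mathcal K_M^j\Pi_M\bar y .$$

By Lemma 6, the population matrix $K$ is stable, and so is the fitted one for large $N$.

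For a stable model started at $z_0=\mathcal F_M(h)$, the output sequence is $a^M(h)+T_Mv$, where $T_M$ is convolution with $g^M$. The cost is minimized by

$$v=-(r+T_M^*QT_M)^{-1}T_M^*Qa^M(h).$$

This depends continuously on $(K,B,C)$, which gives $p_{M,N}\to p_M$.

By Assumption 1(2), $\mathcal K_M^j\Pi_M\bar y\to\mathcal K^j\bar y$ for each $j$, and Lemma 6 supplies a summable bound. Hence $a^M\to a$ in $L^2(\mu_h;\ell^2)$ and $g^M\to g$ in $\ell^1$. In particular $T_M\to T$ in operator norm, and $p_M\to p$. ∎

## B Theory for semilinear systems

### B.1 Mixing

We use Harris' theorem in the form given by Hairer & Mattingly (2011). Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le\kappa V+c_0$ with $V\ge0$ and $\kappa<1$. Suppose also that $\mathcal P(h,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, for a probability measure $\nu$, some $\alpha>0$ and some $R>2c_0/(1-\kappa)$. Then $\mathcal P$ has a unique invariant law $\mu$, and for bounded $f$,

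$$\Big|\mathcal P^jf-\int f\,d\mu\Big|\le c\theta^j(1+V)\|f\|_\infty.$$

The constants depend only on $\kappa,c_0,\alpha,R$.

**Lemma 7.** *A semilinear system has a unique stationary law. Its density is bounded below on compact sets, and Assumption 1(1) holds. With constants depending only on $A$, $E$ and a bound for $\|\varphi\|_{C^1}$,*

$$|\mathcal K^j\bar f(h)|\le c\theta^j(1+|h|)\|f\|_\infty, \tag{6}$$

$$|\mathcal K^j\varphi(h)-\mathcal K^j\varphi(h')|\le c|h-h'|\min\{1,\theta^j(1+|h|)\}\quad\text{if }|h-h'|\le1. \tag{7}$$

*Proof. Transition density.* Put $\eta_t=(x_t,\xi_t)$ and $w_t=\varphi(h_{t-1})+\eta_t$. Take as reference the law under which $w_1,\dots,w_n$ are independent standard normal. The true law has density

$$\exp\sum_{t\le n}\Big(\langle\varphi(h_{t-1}),w_t\rangle-\tfrac12|\varphi(h_{t-1})|^2\Big).$$

For $n\ge d$, controllability shows that under the reference law $u=h_n-A^nh_0$ has a centered Gaussian density $\nu_n$ with covariance $W_n\succeq W_d\succ0$. Given $u$, the $w_t$ are Gaussian with mean linear in $u$ and fixed covariance. As $\varphi$ is bounded, the $n$-step transition density satisfies

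$$c_n^{-1}e^{-c_n|u|}\nu_n(u)\le k_n(h,h')\le c_ne^{c_n|u|}\nu_n(u),\qquad u=h'-A^nh. \tag{8}$$

*Stationary law.* Apply Harris' theorem to $\mathcal K^d$, with $V$ a norm in which $A$ is a contraction and the minorization given by (8). This yields $\mu_h$ and (6). Integrating (8) over a ball shows that the density $\rho$ of $\mu_h$ satisfies $\rho(h')\ge c_n^{-1}e^{-c_n|h'|}\nu_n(h')$, for a larger $c_n$. Iterating (2) into the past shows that the stationary state is a Gaussian plus a bounded term. Thus $\mu_h$ is sub-Gaussian.

*Assumption 1(1).* Completing the square gives

$$\int\frac{k_n(h,h')^2}{\rho(h')}\,dh'\le c_n\exp\big(c_n|h|+|A^nh|^2_{W_n^{-1}}\big).$$

Since $A^n\to0$ and $W_n^{-1}\preceq W_d^{-1}$, the right side is $\mu_h$-integrable for large $n$. Then $\mathcal K^n$ is Hilbert–Schmidt. By (6) and density of bounded functions, $\mathcal K^j\to0$ strongly on $L^2_0$. Compactness now gives $\|\mathcal K^j\mathcal K^n\|\to0$.

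*Lipschitz bound.* For $j<d$, (7) follows because trajectories depend Lipschitz continuously on the initial state. For $j\ge d$ we use the standard coupling by change of measure. By controllability, choose $u_t$ linear in $h'-h$ such that

$$\Delta_0=h'-h,\qquad\Delta_t=A\Delta_{t-1}+Eu_t,\qquad\Delta_d=0.$$

If $h_t$ starts at $h$, then $h_t+\Delta_t$ starts at $h'$ and solves (2) with noise $\eta_t+s_t$, where

$$s_t=u_t+\varphi(h_{t-1})-\varphi(h_{t-1}+\Delta_{t-1}).$$

This shift is determined by the past and bounded by $c|h-h'|$. Put $D=\exp\sum_{t\le d}(-\langle s_t,\eta_t\rangle-|s_t|^2/2)$. Then $\mathcal K^df(h')=\mathbb E[Df(h_d)]$ and $\mathbb E(D-1)^2\le e^{c|h-h'|^2}-1$. Therefore

$$|\mathcal K^df(h)-\mathcal K^df(h')|\le c|h-h'|\,\big(\mathcal K^d|f|^2(h)\big)^{1/2}.$$

Take $f=\mathcal K^{j-d}\bar\varphi$, and bound it by $2\|\varphi\|_\infty$ or by (6). ∎

For the centered state $\bar y$, equation (2) gives

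$$\mathcal K\bar y=A\bar y+E\bar\varphi,\qquad\mathcal B\bar y=E_1x. \tag{9}$$

Hence $a_t=A^t\bar y+\sum_{j<t}A^{t-1-j}E\mathcal K^j\bar\varphi$. Each $\mathcal K^j\varphi$ is $C^1$, and by (6) and (7) these terms and their derivatives decay geometrically, locally uniformly. So $a:\mathbb R^d\to\ell^2$ is $C^1$, and so is $p$. Using (7) for $|h|\le1$ and (6) otherwise, we also get

$$\|a(h)-a(0)\|\le c|h|.$$

Since the density of $\mu_h$ is locally bounded below, Theorem 1 gives $p_M\to p$ in $L^2_{\rm loc}$. Thus $p_M*\omega_\delta\to p*\omega_\delta$ in $C^1$ on bounded sets. Letting $\delta\to0$ proves (3).

### B.2 Sampled neurons remove the zeros

**Lemma 8.** *If $0\ne f\in L^2_0(\mu_x;\mathbb C)$, then $\mathbb E[f(x)\tanh(\langle w,x\rangle+b)]\ne0$ for Lebesgue-almost every $(w,b)$.*

*Proof.* The Fourier transform of $f\mu_x$ is entire and not identically zero, so it is nonzero at almost every $w$. For such $w$, the image of $f\mu_x$ under $\langle w,\cdot\rangle$ is a nonzero finite measure. The $b$-derivative of the expectation is the convolution of this measure, reflected, with $\operatorname{sech}^2$. The Fourier transform of $\operatorname{sech}^2$ has no zeros. The expectation is therefore a nonconstant real-analytic function of $b$, and Fubini's theorem concludes the proof. ∎

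**Lemma 9.** *If $\varphi$ is regular and $\hat M\ge q+1$, then almost surely $S(\zeta)=\Lambda\Gamma(\zeta)$ has rank $q$ for all $|\zeta|\le1$. In that case, convolution with its Taylor coefficients is a surjection $S:\ell^2(\mathbb R^{\hat M})\to\ell^2(\mathbb R^q)$.*

*Proof.* By (6), $|\mathcal B\mathcal K^j\bar\varphi(x)|\le c\min\{1,\theta^j(1+|x|)\}$. Thus $\Gamma$ is holomorphic, with values in $L^2_0(\mu_x)$, on a disc of radius greater than one. Moreover,

$$\sum_j|\mathcal B\mathcal K^j\bar\varphi(x)|\le c\log(2+|x|).$$

Let $|\zeta|\le1$ and $0\ne u=(u_1,u_2)\in\mathbb C^q$. If $u_1\ne0$, then $u^\top\Gamma(\zeta)=u_1^\top x+O(\log(2+|x|))$, which is nonzero far out in an open cone. If $u_1=0$, it is nonzero by regularity. In both cases $u^\top\Gamma(\zeta)\ne0$ in $L^2_0(\mu_x)$.

The rank of $S(\zeta)$ is that of the columns $s_i(\zeta)=\mathbb E[\Gamma(\zeta)\mathcal G_i]$. By Lemma 8, at any fixed $\zeta$ a new column almost surely avoids any fixed proper subspace of $\mathbb C^q$.

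We claim that for $n\le q$, the first $n$ columns have rank $n$ outside a finite subset of the closed disc and rank at least $n-1$ everywhere. This is trivial for $n=0$. Condition on the first $n$ neurons, and consider the exceptional points together with one other point. At each of these points where the rank is below $q$, the next column almost surely raises it.

If $n<q$, some minor of order $n+1$ is then nonzero at the additional point. It has finitely many zeros in the closed disc, and the claim follows for $n+1$. If $n=q$, the rank becomes $q$ everywhere.

The $q\times q$ minors of $S$ now have no common zero on a slightly larger disc. By Bézout's identity for holomorphic functions, a combination of them with holomorphic coefficients equals $1$. Cramer's rule then gives a holomorphic right inverse of $S$. Its Taylor coefficients are summable, and convolution with their real parts is a right inverse on $\ell^2$. ∎

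### B.3 The limit of small input penalties

*Proof of (4).* Fix $h$ and a lifted input $v\in\ell^2$. For a centered observable $f$, put

$$z_t[f]=\mathcal K^tf(h)-\mathcal K^tf(0)+\sum_{s=1}^t(\Lambda\mathcal B\mathcal K^{t-s}f)v_s .$$

Then $z_t[f]=z_{t-1}[\mathcal Kf]+(\Lambda\mathcal Bf)v_t$. By (9), the predicted states $\hat h_t=z_t[\bar y]$ obey

$$\hat h_0=h,\qquad\hat h_t=A\hat h_{t-1}+Ew_t,\qquad w_t=z_{t-1}[\bar\varphi]+(\hat Cv_t,0). \tag{10}$$

In particular, $\hat h_1=F(h,\hat Cv_1)$.

Split $w_t=(w_{t,1},w_{t,2})$ in the same way as $\varphi$. The entry $w_{1,2}=\varphi_2(h)$ does not depend on $v$. The remaining entries, arranged as $(w_{t,1},w_{t+1,2})_{t\ge1}$, equal a fixed $\ell^2$ sequence plus $Sv$. By Lemma 9 they take every value in $\ell^2$.

Since $A$ is stable and $E$ is injective, it follows that $\hat h=a(h)-a(0)+Tv$ ranges over exactly those $\ell^2$ sequences with

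$$\hat h_1\in\{F(h,x):x\in\mathbb R^m\},\qquad\hat h_t-A\hat h_{t-1}\in\operatorname{range}E\quad(t\ge2).$$

Taking $h=0$ shows that the range $\mathcal R$ of $T$ is closed. By the definition of $P$, the sequence $\hat h^\circ$ in this set that minimizes $\sum_t|\hat h_t|_Q^2$ has $\hat h_1^\circ=F(h,\pi^\circ(h))$.

Put $\tilde T=Q^{1/2}T$ and $\tilde a=Q^{1/2}(a(h)-a(0))$. Then $Q^{1/2}\hat h^\circ$ is the projection of $\tilde a$ onto $\ker\tilde T^*$. The optimal prediction $\hat h^r$ at penalty $r$ satisfies

$$Q^{1/2}\hat h^r=r(r+\tilde T\tilde T^*)^{-1}\tilde a .$$

As the range is closed, $\tilde T\tilde T^*\succeq\sigma>0$ on $Q^{1/2}\mathcal R$. Hence

$$\|Q^{1/2}(\hat h^r-\hat h^\circ)\|\le r\|\tilde a\|/\sigma\le cr|h|.$$

Finally, $\hat h^r_1=F(h,\pi_r(h))$ and $E_1$ is injective, which gives (4). ∎

*Proof of (5).* If $\bar y\in V_M$, then $\mathcal K_M\bar y=A\bar y+E\Pi_M\varphi$. The model of width $M$ started at $\mathcal F_M(h)$ therefore obeys $\hat h_t=A\hat h_{t-1}+Ew_t$, with

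$$\hat h_0=\bar y(h),\qquad w_1=\Pi_M\varphi(h)+(\hat Cv_1,0).$$

So $T_M$ maps into $\mathcal R$. Since $T_M\to T$ in norm, for large $M$ it maps onto $\mathcal R$, and $\tilde T_M\tilde T_M^*\succeq\sigma/2$ on $Q^{1/2}\mathcal R$.

The feedback $\pi^\circ$ is a linear function of $(h,\varphi(h))$. Substituting $(\bar y,\Pi_M\varphi)$ turns it into $\Pi_M\pi^\circ$. The preceding argument thus gives

$$|p_M(h)-\Pi_M\pi^\circ(h)|\le cr\|a^M(h)\|.$$

By Lemma 6, $a^M$ is bounded in $L^2(\mu_h;\ell^2)$. ∎

*Proof of Theorem 2.* The first inequality is (4). For any input sequence put $e_t=x_t-\pi^\circ(h_{t-1})$. The Bellman equation $|h|_P^2=|h|_Q^2+\min_w|Ah+Ew|_P^2$ gives

$$|h_t|_P^2=|h_{t-1}|_P^2-|h_{t-1}|_Q^2+|Ee_t|_P^2 . \tag{11}$$

If $|e_t|\le cr|h_{t-1}|$ and $r$ is small, then $|h_t|_P$ decreases geometrically, at a rate independent of $r$, and $\|e\|\le cr|h_0|$. This proves part 1.

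Let $h^\circ,x^\circ$ and $J_r^\circ$ be the trajectory, inputs and cost under $\pi^\circ$ from the same initial state. Then $\|x^\circ\|\le c|h_0|$. For any input sequence of finite cost, summing (11) gives

$$J_r-J_r^\circ=\sum_t|Ee_t|_P^2+r\big(\|x\|^2-\|x^\circ\|^2\big).$$

We have $h_t=(A-EL)h_{t-1}+Ee_t$, the matrix $A-EL$ is stable by (11), and $\pi^\circ$ is Lipschitz. Hence $\|h-h^\circ\|+\|x-x^\circ\|\le c\|e\|$. Every input sequence therefore satisfies

$$J_r-J_r^\circ\ge c^{-1}\|e\|^2-cr|h_0|\|e\|\ge-cr^2|h_0|^2 .$$

Under $\pi_r$, the bound $\|e\|\le cr|h_0|$ gives $J_r-J_r^\circ\le cr^2|h_0|^2$. As $J_r^*(h_0)\ge|h_0|_Q^2$, part 2 follows.

For part 3, take a sublevel set of $|\cdot|_P$ that contains the initial states. By (3), we can arrange $|\pi^\delta_{M,N}(h)-\pi_r(h)|\le r|h|$ on it. The set is invariant by (11), and the arguments above apply with a larger constant. ∎

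### B.4 Regularity is generic

This completes the proof of Theorem 3. We may assume $q>m$.

*Openness.* By (6), integrals of bounded functions against $\mu_h$ are within $c\theta^n$ of $n$-step expectations from $0$, uniformly for $\varphi$ in a bounded set. Finite-time expectations depend continuously on $\varphi$. Hence so does each $\mathcal B\mathcal K^j\bar\varphi(x)$.

The bound $c\theta^j(1+|x|)$ then shows that $\Gamma_2(\zeta)\in L^2(\mu_x)$ is jointly continuous in $(\varphi,\zeta)$. Regularity says that $\|u^\top\Gamma_2(\zeta)\|$ has a positive minimum over $|u|=1$ and $|\zeta|\le1$. This is an open condition.

*Density.* Compactly supported functions are dense in $C^1_0$. Let $\varphi^0$ be one, and fix $\varepsilon>0$. Choose $u\in\mathbb R^m$ with $|E_1u|=1$, and a smooth $\chi$ with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For large $\ell$, set

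$$x^{[i]}=(e^\ell+5i\ell)u\quad(0\le i\le q-m),\qquad\varphi(h)=\varphi^0(h)+\varepsilon\sum_{i=1}^{q-m}(0,e_i)\,\chi\Big(\frac{h-E_1x^{[i]}}{\ell}\Big),$$

where $e_i$ is the standard basis of $\mathbb R^{q-m}$. Then $\|\varphi-\varphi^0\|_{C^1}\le c\varepsilon$, and the constants of Lemma 7 do not depend on $\ell$.

Run copies $h^{[i]}$ of the system with first input $x^{[i]}$, the same stationary initial state, and otherwise the same noise. Then

$$\Gamma_2(\zeta)(x^{[i]})-\Gamma_2(\zeta)(x^{[0]})=\sum_{t\ge1}\zeta^{t-1}\mathbb E\big[\varphi_2(h_t^{[i]})-\varphi_2(h_t^{[0]})\big]. \tag{12}$$

Let $n=\lceil\sqrt\ell\rceil$. The vectors $h_t^{[i]}-A^{t-1}E_1x^{[i]}$ are uniformly sub-Gaussian. Outside an event of probability $cne^{-\ell^2/c}$, they all have norm at most $\ell$ for $t\le n$. This event contributes $o(1)$ in total to the terms of (12) with $t\le\ell^2$. On its complement, for large $\ell$:

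- At $t=1$, the difference of the values of $\varphi_2$ is $\varepsilon e_i$.
- For $2\le t\le n$, all $\varphi(h_t^{[i]})$ vanish. Indeed, $|A^{t-1}E_1u|\ge c^{-n}$ because $A$ is invertible, so the states miss the support of $\varphi^0$. Also $|(A^{t-1}-I)E_1u|\ge c^{-1}$ because $A$ is stable, so they miss the added bumps.
- Consequently $|h_n^{[i]}-h_n^{[0]}|\le c\theta^n\ell$. By (7), the terms with $n<t\le\ell^2$ sum to at most $c\theta^n\ell^3$.

By (6), the terms with $t>\ell^2$ sum to at most $c\theta^{\ell^2}e^\ell$. So (12) equals $\varepsilon e_i+o(1)$, uniformly for $|\zeta|\le1$. For large $\ell$ these vectors span $\mathbb C^{q-m}$. Every nontrivial combination of the components of $\Gamma_2(\zeta)$ is then a nonconstant continuous function of $x$, so $\varphi$ is regular. ∎

### B.5 A system destabilized by the unlifted design

*Proof of Theorem 5.* For large $\lambda$, choose a smooth $\varphi$ with

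$$\varphi(h)=\begin{cases}-3\lambda,&h\ge2/\lambda,\\ 3h/4,&|h|\le1/\lambda,\\ 0,&-1.5\lambda\le h\le-2/\lambda,\\ -\lambda,&-2.7\lambda\le h\le-1.9\lambda,\\ -2\lambda,&h\le-2.9\lambda.\end{cases}$$

We take it monotone between the last three plateaus, with $3h/4\le\varphi(h)\le0$ for $h\le0$ and $-3\lambda\le\varphi(h)\le3h/4$ for $h\ge0$.

With zero input, every step shrinks $|h|$ by at least the factor $3/4$, except for at most one change from a positive to a negative state. That step multiplies $|h|$ by at most $3\lambda^2$. This proves part 1.

*The training process.* If $x_1,x_2,x_3\in[-2,-1]$, then $\varphi(h_3)=0$ whatever $h_0$ is. Two copies with the same inputs therefore merge within four steps with a probability that does not depend on $\lambda$. Hence

$$\|\mathcal K^j\bar\varphi\|_\infty\le c\lambda\theta^j, \tag{13}$$

with $c,\theta$ independent of $\lambda$.

As $\lambda\to\infty$, the transitions of $Y_t=\varphi(h_t)/\lambda$ from the points $0,-1,-2,-3$ converge in total variation to those of a four-state chain. That chain moves $-3\to-2\to-1\to0$, and from $0$ it moves to $-3$ or stays at $0$ according to the sign of the input. By the uniform merging, the stationary laws converge too. The limit law has mass $2/5$ at $0$.

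Let $U(\zeta)$ and $V(\zeta)$ be the generating functions of $\mathbb EY_j$, $j\ge0$, for the four-state chain started at $-3$ and at $0$. Then $U=-(3+2\zeta+\zeta^2)+\zeta^3V$ and $V=\zeta(U+V)/2$. Solving gives

$$\gamma(\zeta)=\sum_j\gamma_j\zeta^j:=\frac{U-V}{\sqrt{2\pi}}=-\sqrt{\frac2\pi}\,\frac{3+2\zeta+\zeta^2}{2+\zeta+\zeta^2+\zeta^3}.$$

This function has no zeros or poles in the closed unit disc. The roots of the numerator have modulus $\sqrt3$, and the denominator equals $(2-\zeta-\zeta^4)/(1-\zeta)$.

*The model.* We have $a_1=\bar\varphi$ and $a_{j+2}(h)=\mathbb E\,\mathcal K^j\bar\varphi(\varphi(h)+x)$. Differentiating the Gaussian density gives $a'(0)=\frac34b$, where

$$b_1=1,\qquad b_{j+2}=\lambda\,\mathbb E[x_1Y_{j+1}\mid Y_0=0].$$

For the unlifted input, $\hat C=g_0=1$ and $g_{j+1}=\lambda\,\mathbb E[x_1Y_{j+1}]$ with $Y_0$ stationary.

In the four-state chain, $x_1$ matters only if $Y_0=0$, and $\mathbb E[x_1\mathbf 1_{x_1>0}]=(2\pi)^{-1/2}$. Therefore

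$$b_{j+2}/\lambda\to\gamma_j,\qquad g_{j+1}/\lambda\to\tfrac25\gamma_j .$$

By (13), both limits hold in $\ell^1$. The model thus sees only $2/5$ of the delayed effect that the input has at the origin.

*The regulator.* By (1), $\pi_r'(0)=\frac34v_1$, where $v$ minimizes $\|b+Tv\|^2+r\|v\|^2$. The sequence $v^\circ=(-\frac52,0,0,\dots)$ has cost $o(\lambda^2)$, uniformly for $r\le r_{\max}$. Hence $\|T(v-v^\circ)\|=o(\lambda)$.

The operator $T/\lambda$ converges in norm to the convolution with symbol $\frac25\zeta\gamma(\zeta)$. This limit is bounded below, because the symbol has no zeros on the unit circle. So $v\to v^\circ$, and

$$\varphi'(0)+\pi_r'(0)\to\tfrac34\big(1-\tfrac52\big)=-\tfrac98,$$

uniformly for $0<r\le r_{\max}$. For large $\lambda$ this proves part 2.

*One neuron.* As $(w,b)\to0$ with $w\ne0$, the centered neuron is $w(x+o(1))$ in $L^2(\mu_x)$. Rescale the lifted input by $w$. The penalty becomes $rw^2\le r_{\max}$, and $\Lambda$ becomes $f\mapsto\mathbb E[f(x)(x+\epsilon(x))]$, where $\|\epsilon\|_{L^2}\le1/\lambda$ on a set of parameters of positive probability.

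By (13), this changes $\hat C$ and the sequence $g/\lambda\in\ell^1$ by $O(1/\lambda)$. The limits above are unaffected, which proves part 3. ∎
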